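# A Short Proof of the Finite-Class Guarantee for Empirical MV-sets on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum volume sets (MV-sets) of the angular measure describe the typical directions of multivariate extremes and serve to detect anomalies among them. Thomas, Clémençon, Gramfort and Sabourin (2017) bounded the mass and the volume of an empirical MV-set chosen from a finite class, treating the margins as known. This paper proves their theorem in the same setting, with the same tolerance and over the whole range of parameters. The proof uses only Markov's inequality, the inequality $1+x\le e^x$ and a union bound. It also gives a smaller tolerance and needs no assumption on the angular density. Mass is measured throughout by the angular measure at the finite threshold used by the algorithm. The printed theorem has the limit measure in one place. We show that this version is false in general, and true when the bias is at most a quarter of the tolerance.

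## 1 Introduction

When a system is monitored through several variables, a large reading need not be abnormal, and what matters is often which variables are large together. Thomas et al. [10] turn this observation into an algorithm. They standardize the margins, project the extreme observations onto the sphere, and select a set of least volume among those carrying enough empirical mass. Their main result, Theorem 1 of [10], states that with high probability the selected set has nearly the required mass and no more volume than its best competitor.

The usual route to such a statement is that of Scott and Nowak [9], who deduce it from a two-sided bound on the largest deviation between empirical and true mass. For extremes, this bound must reflect that only about $k$ of the $n$ observations are used. According to its Remark 2, the proof in [10] adapts the argument of [4], which combines symmetrization, conditioning on the exceedances and a variance-sensitive inequality of McDiarmid [6] (see the survey [3]). We have not had access to the supplement of [10] and rely on that description. Later works [2, 5] also bound maximal deviations, for VC classes. For a finite class, the shortest standard alternative is to apply Bernstein's inequality, or the two multiplicative Chernoff bounds [7], to each set. This still rests on a tail inequality with its own proof, and it brings in a term linear in $\log(2|\mathcal G|/\delta)/k$, or a restriction on the deviation, which the theorem does not have.

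The purpose of this paper is to prove the theorem without any deviation bound. We only ask whether the empirical constraint accepts or rejects a given set wrongly. Each set can be misjudged in at most one direction, and one explicit exponential moment covers both directions. No concentration inequality is quoted, no series is expanded and no parameter is optimized. The exponential moment method is Chernoff's [1], and the passage from correct decisions to the two conclusions is the one underlying [9]. Our contribution is the way they are combined.

Section 2 fixes notation. Section 3 states the result, and Section 4 shows on an example why the statement in [10] must be read as we read it. Complete proofs are in the Supplementary Material, which follows the references.

## 2 Background and Preliminaries

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent copies of a random vector $\boldsymbol X$ in $\mathbb R^d$ with continuous marginal distribution functions $F_j$. The standardized vector $\boldsymbol V$ has coordinates $V^{(j)}=1/(1-F_j(X^{(j)}))$, so that $\mathbb P\{V^{(j)}>t\}=1/t$ for $t\ge1$. Write $r(\boldsymbol v)=\|\boldsymbol v\|_\infty$ and $\theta(\boldsymbol v)=\boldsymbol v/r(\boldsymbol v)$. Let $\mathbb S_{d-1}$ be the positive part of the sup-norm unit sphere, with Lebesgue measure $\lambda_d$.

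**Angular measures.** The angular measure at level $t\ge1$ is

$$\Phi_t(\Omega)=t\,\mathbb P\{r(\boldsymbol V)>t,\ \theta(\boldsymbol V)\in\Omega\}.$$

A union bound over the coordinates gives $\Phi_t(\mathbb S_{d-1})\le d$. Under multivariate regular variation, $\Phi_t$ converges weakly to the angular measure $\Phi$. The mass levels $\alpha\in(0,\Phi(\mathbb S_{d-1}))$ considered in [10] therefore satisfy $\alpha\le d$.

**Regularity.** Two further assumptions are made in [10]. We need them only to check that the example of Section 4 is admissible.

- $\boldsymbol A_1$: for $t>1$, $\Phi_t$ has a density $\phi_t$ with respect to $\lambda_d$, and $\mathbb P\{\phi_t(\theta(\boldsymbol V))=c\}=0$ for all $c>0$.
- $\boldsymbol A_2$: the densities $\phi_t$, $t>1$, have a common finite upper bound.

## 3 MV-set Estimation on the Sphere

### 3.1 Empirical MV-sets on the Sphere

Fix $k\in\{1,\dots,n\}$. As in the analysis of [10] (see the end of its Section 3.1), the standardized vectors $\boldsymbol V_i$ are treated as observed. The empirical angular measure is

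$$\widehat\Phi_{n,k}(\Omega)=\frac1k\sum_{i=1}^n\mathbb I\{r(\boldsymbol V_i)>n/k,\ \theta(\boldsymbol V_i)\in\Omega\}.$$

Using $\ge n/k$ instead changes nothing almost surely. Given a nonempty finite class $\mathcal G$ of Borel subsets of $\mathbb S_{d-1}$, a level $\alpha$ and a tolerance $\psi$, an empirical MV-set is a solution $\widehat\Omega_\alpha$ of

$$\min_{\Omega\in\mathcal G}\lambda_d(\Omega)\quad\text{subject to}\quad\widehat\Phi_{n,k}(\Omega)\ge\alpha-\psi. \tag{1}$$

Its competitors are the members of

$$\mathcal G_\alpha=\{\Omega\in\mathcal G:\ \Phi_{n/k}(\Omega)\ge\alpha\}.$$

These are the sets of $\mathcal G$ that are admissible in the population problem (7) of [10] at $t=n/k$. The printed theorem has $\Phi$ in place of $\Phi_{n/k}$ in this definition. We take this to be a misprint, and treat the printed version in Corollary 1 and Proposition 1.

### 3.2 Main Result

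We use the convention $\inf\emptyset=+\infty$.

**Theorem 1.** *In the setting of Section 3.1, let $\alpha>0$ and $\psi>0$. With probability at least $1-|\mathcal G|\exp(-k\psi^2/(4\alpha))$, problem (1) has a solution whenever $\mathcal G_\alpha\neq\emptyset$, and every solution satisfies*

$$\Phi_{n/k}(\widehat\Omega_\alpha)\ge\alpha-2\psi\qquad\text{and}\qquad\lambda_d(\widehat\Omega_\alpha)\le\inf_{\Omega\in\mathcal G_\alpha}\lambda_d(\Omega). \tag{2}$$

*In particular, this probability is at least $1-\delta$ when $\alpha\le d$, $\delta\in(0,1)$ and $\psi$ is the tolerance of [10],*

$$\psi_k(\delta)=\sqrt{\frac dk}\Big[2\sqrt{2\log|\mathcal G|}+3\sqrt{\log(1/\delta)}\Big].$$

The last assertion is Theorem 1 of [10]. There is no condition linking $k$, $\delta$ and $|\mathcal G|$, and neither $\boldsymbol A_1$, $\boldsymbol A_2$ nor regular variation is required.

**Remark 1** (A SMALLER TOLERANCE). Confidence $1-\delta$ is already reached with

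$$\psi=2\sqrt{\frac{\alpha\log(|\mathcal G|/\delta)}{k}},$$

which is at most $\psi_k(\delta)/\sqrt2$ for $\alpha\le d$. The mass level replaces the dimension in the leading factor, although $\alpha$ and $|\mathcal G|$ may themselves grow with $d$.

**Remark 2** (ON TWO-SIDED DEVIATION BOUNDS). The bound $\max_{\mathcal G}|\widehat\Phi_{n,k}-\Phi_{n/k}|\le\psi_k(\delta)$, with probability $1-\delta$, does not hold for all admissible parameters. Take $\mathcal G=\{\Omega\}$ with $k\Phi_{n/k}(\Omega)$ not an integer. The deviation is then bounded away from zero, whereas $\psi_k(\delta)\to0$ as $\delta\to1$. A proof through such a bound has to treat this corner separately. Ours does not.

The slack noted in Remark 1 can absorb some bias, which yields the statement exactly as printed.

**Corollary 1.** *In the setting of Section 3.1, assume that $\Phi$ exists, and let $\alpha\in(0,d]$, $\delta\in(0,1)$ and $\psi=\psi_k(\delta)$. Suppose that $\Phi(\Omega)-\Phi_{n/k}(\Omega)\le\psi/4$ for all $\Omega\in\mathcal G$. Then, with probability at least $1-\delta$, every solution of (1) satisfies (2) with $\mathcal G_\alpha$ replaced by $\{\Omega\in\mathcal G:\Phi(\Omega)\ge\alpha\}$.*

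## 4 Toy Example

Section 3.1 uses the true margins and defines $\mathcal G_\alpha$ through $\Phi_{n/k}$. Neither convention can be dropped without further assumptions. Consider the bivariate Pareto law

$$\mathbb P\{X^{(1)}>x,\ X^{(2)}>y\}=\frac1{x+y-1},\qquad x,y\ge1, \tag{3}$$

for which $\boldsymbol V=\boldsymbol X$.

**Proposition 1.** *The law (3) is regularly varying and satisfies $\boldsymbol A_1$ and $\boldsymbol A_2$. Fix $\delta\in(0,1/2)$, and let $n=t^4$, $k=t^3$ and $\psi=\psi_k(\delta)$, where $t$ is a large enough integer. Each of the following holds for some two-element class $\mathcal G$ and some $\alpha\in(0,1)$.*

*(i) With probability at least $1-\delta$, the solution of (1) has volume larger than $\inf\{\lambda_d(\Omega):\Omega\in\mathcal G,\ \Phi(\Omega)\ge\alpha\}$.*

*(ii) If the $F_j$ are replaced by the empirical distribution functions in $\widehat\Phi_{n,k}$, then almost surely $\Phi_{n/k}(\widehat\Omega_\alpha)<\alpha-2\psi$.*

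Guarantees for the rank-based algorithm, under geometric conditions on the class, are established in [2].

## 5 Conclusion

For a finite class and known margins, the guarantee of [10] follows from one exponential moment per candidate set. The argument is self-contained, covers all parameter values and lowers the tolerance. It does not address infinite classes or the estimation of the margins, for which we refer to [2, 5].

## Supplementary Material

### A Proof of Theorem 1

Put $a=\alpha-\psi$. Call $\Omega\in\mathcal G$ *heavy* if $\Phi_{n/k}(\Omega)\ge\alpha$, and *light* if $\Phi_{n/k}(\Omega)<\alpha-2\psi$. Call it *misjudged* if it is heavy and violates the constraint in (1), or light and meets it. When no set is misjudged, every heavy set is feasible and no light set is, which gives all the conclusions. By the union bound, it suffices to show that each set is misjudged with probability at most $\exp(-k\psi^2/(4\alpha))$.

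If $a\le0$, no set can be misjudged. So let $a>0$, fix a heavy or light set $\Omega$, and write $m=\Phi_{n/k}(\Omega)$. The count $N=k\widehat\Phi_{n,k}(\Omega)$ is binomial with parameters $n$ and $km/n$. Set

$$c=a+\psi/2\ \text{ if $\Omega$ is heavy},\qquad c=a-\psi/2\ \text{ if $\Omega$ is light}.$$

In both cases $0<c<\alpha$, since a light set can exist only if $\alpha>2\psi$. Moreover, $c$ lies between $a$ and $m$ at distance at least $\psi/2$ from each, so $(a-c)(c-m)\ge\psi^2/4$.

If $\Omega$ is misjudged, then either $a/c<1$ and $N<ka$, or $a/c>1$ and $N\ge ka$. Either way, $(a/c)^{N-ka}\ge1$. Markov's inequality, followed by $1+x\le e^x$ in each factor, gives

$$
\begin{aligned}
\mathbb P\{\Omega\text{ is misjudged}\}
&\le\mathbb E\Big[\Big(\frac ac\Big)^{N-ka}\Big]
=\Big(1+\frac{km}{n}\Big(\frac ac-1\Big)\Big)^{n}\Big(\frac ca\Big)^{ka}\\
&\le\exp\Big\{km\Big(\frac ac-1\Big)+ka\Big(\frac ca-1\Big)\Big\}\\
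&=\exp\Big\{-\frac{k(a-c)(c-m)}{c}\Big\}
\le\exp\Big\{-\frac{k\psi^2}{4\alpha}\Big\}.
\end{aligned}
\tag{4}
$$

For the last assertion, note that

$$k\,\psi_k(\delta)^2\ge 8d\log(|\mathcal G|/\delta), \tag{5}$$

so that $|\mathcal G|\exp(-k\psi_k(\delta)^2/(4\alpha))\le\delta$ when $\alpha\le d$. ∎

**Remark 3** (RELATION TO CLASSICAL BOUNDS). For $m>0$, the choice $c=\sqrt{am}$ in (4) would give $\exp\{-k(\sqrt a-\sqrt m)^2\}$, a binomial tail bound of the kind due to Okamoto [8]. Taking $c$ independent of $m$ leads directly to the form needed here.

### B Proof of Corollary 1

If $\alpha\le\psi$, every set is feasible and both conclusions are immediate. Otherwise, apply Theorem 1 with $\alpha'=\alpha-\psi/4$ and $\psi'=3\psi/4$. Problem (1) is unchanged because $\alpha'-\psi'=\alpha-\psi$. By (5),

$$\frac{k\psi'^2}{4\alpha'}\ge\frac98\log(|\mathcal G|/\delta),$$

so the failure probability is at most $\delta$. Finally, $\alpha'-2\psi'\ge\alpha-2\psi$, and every $\Omega\in\mathcal G$ with $\Phi(\Omega)\ge\alpha$ belongs to $\mathcal G_{\alpha'}$. ∎

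### C Proof of Proposition 1

**The model.** As $t\to\infty$,

$$t\,\mathbb P\{V^{(1)}>tx\text{ or }V^{(2)}>ty\}\to\frac1x+\frac1y-\frac1{x+y},$$

so the law is regularly varying. Its density is $2(x+y-1)^{-3}$ on $[1,\infty)^2$. By symmetry, it is enough to consider the face $\{(1,w):0<w\le1\}$. Put $R=\max(t,1/w)$ and $s=(1+w)R-1$. The change of variables $(x,y)=(r,rw)$ gives

$$\phi_t(1,w)=t\int_R^\infty\frac{2r\,dr}{((1+w)r-1)^3}=\frac{t}{(1+w)^2}\Big(\frac2s+\frac1{s^2}\Big).$$

Since $s\ge R\ge t$, we have $\phi_t\le3$, which is $\boldsymbol A_2$. For $w\le1/t$, the density equals $t(1-(1+w)^{-2})$ and is strictly increasing in $w$. For $w\ge1/t$, it is strictly decreasing. Its level sets are thus finite, and $\boldsymbol A_1$ follows because $\theta(\boldsymbol V)$ has a density. By dominated convergence, $\Phi$ has density $2(1+w)^{-3}$ on each face, and total mass $3/2$.

**Assertion (i).** Let $\Omega_t=\{(1,w):0\le w\le1/t\}$ and $\mathcal G=\{\Omega_t,\mathbb S_1\}$. Integrating the densities gives

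$$\Phi_t(\Omega_t)=\frac1{t+1},\qquad \Phi(\Omega_t)=\frac{2t+1}{(t+1)^2}.$$

Take $\alpha=\Phi(\Omega_t)$. The difference $\alpha-\Phi_t(\Omega_t)=t/(t+1)^2$ exceeds $2\psi=O(t^{-3/2})$ for large $t$. Also $\Phi_t(\mathbb S_1)\ge1>\alpha$. By Theorem 1, with probability at least $1-\delta$, a solution exists and differs from $\Omega_t$. It is then $\mathbb S_1$, whose volume $2$ exceeds the volume $1/t$ of $\Omega_t$.

**Assertion (ii).** Let $Q$ be the set of points of $\mathbb S_1$ with rational coordinates, and take $\mathcal G=\{Q,\mathbb S_1\}$ and $\alpha=1/2$. The $k$ observations with the largest first coordinates are all retained. Almost surely, at most two of them have an infinite rank-transformed coordinate, and the others have their angle in $Q$. Hence $\widehat\Phi_{n,k}(Q)\ge(k-2)/k\ge\alpha$ for $k\ge4$. Since $\lambda_2(Q)=0$, the solution is $Q$. But $\Phi_t(Q)=0<\alpha-2\psi$ for large $t$. ∎
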